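# Bayesian Fixed-Budget Identification in Linear Bandits Is Only as Hard as Its Hardest Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian fixed-budget identification, a learner makes $n$ noisy observations of an instance drawn from a known prior and then names its best arm. Matching finite-budget bounds on the probability of error are known only for two arms. We determine the optimal error, up to logarithmic factors, in every linear bandit with a Gaussian prior. The result covers the best arm and any other question with $A$ convex answer regions. Let $\psi_n$ be the prior probability that the answer can be changed by moving each mean reward by less than $1/\sqrt n$. Once $n$ exceeds the effective sample size of the prior by a polylogarithmic factor, every policy has error at least $\psi_n/6$, and a posterior sampling algorithm has error $O(\psi_n\log^2(A/\psi_n))$. The ratio does not involve the dimension. In $K$-armed bandits, after a different burn-in, a second algorithm is optimal up to $O(\log K)$ however many answers there are.

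## 1 Introduction

In fixed-budget *best-arm identification (BAI)*, a learner allocates $n$ observations among arms in order to find the one with the highest mean. Atsidakou et al. (2022) studied the Bayesian version, where the probability of misidentification is averaged over a Gaussian prior. They proved a prior-dependent upper bound of order $1/\sqrt n$, and a nearly matching lower bound for two arms. They left linear models open. They also suggested that Bayesian analysis might improve identification guarantees as it has improved regret guarantees, where it saves a factor of $\sqrt d$ in dimension $d$.

Later work narrowed the gap without closing it. Nguyen et al. (2025) analyzed fixed allocations in linear and hierarchical models. Their bounds sum over all pairs of arms, scale as $\sqrt{d/n}$ under a G-optimal design, and are matched by a lower bound only for two arms. Zhu and Qiu (2024) obtained $\tilde O(\sqrt{K/n})$ for $K$ arms with i.i.d. priors. Huang et al. (2026) proved a lower bound for $K$ independent arms in the limit $n\to\infty$. Near ties also govern the asymptotics of Bayesian simple regret (Komiyama et al., 2021) and of Bayesian fixed-confidence BAI (Jang et al., 2024; Russo and Pacchiano, 2026). To our knowledge, the optimal error at a finite budget has not been characterized beyond two arms.

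We characterize it in terms of the probability $\psi_n$ that some single wrong answer could not be ruled out even if the whole budget were spent on it. This is a two-armed quantity, and it ignores all competition between comparisons for samples. Our contributions are as follows. First, we give an algorithm without tuning parameters that attains $\psi_n$ up to logarithmic factors in every linear bandit (Theorem 1). Second, for $K$-armed bandits with possibly correlated priors, we remove the dependence on the number of answers (Theorem 2). Third, we prove a matching lower bound (Theorem 8). Finally, we show that neither a burn-in nor convexity can be dropped (Proposition 10).

The analogous frequentist statement is false. The cost of a fixed instance is the value of a design problem that handles all competitors at once (Soare et al., 2014; Fiez et al., 2019), and it can be $d$ times the cost of the hardest competitor. Our main technical result is that a Gaussian prior rarely produces such instances (Theorem 6). With high probability, the close comparisons all lie near one subspace of polylogarithmic dimension.

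Several earlier ideas enter our proofs. Our first algorithm is the procedure of Chernoff (1959) with a posterior sample in place of the estimate, and we analyze it through entropy, following Russo and Van Roy (2016). The resulting Proposition 4 is a Bayesian relative of frequentist guarantees in terms of the design cost (Chen et al., 2017; Katz-Samuels et al., 2020; Balagopalan et al., 2026). Lemma 3 is a geometric analogue of the fact that conflicting Boolean certificates share a variable (Blum and Impagliazzo, 1987). Lemma 5 is related to bounds on the Gaussian surface area and influence of polytopes (Klivans et al., 2008, following Nazarov; De et al., 2023), but we need relative bounds for polytopes of very small measure.

## 2 Problem Setting

An unknown parameter $\theta\in\mathbb R^d$ is drawn from a known prior $\mathcal N(\nu,Q^{-1})$ with density $h$, where $Q$ is positive definite. The arms form a finite set $\mathcal X$ that spans $\mathbb R^d$. Pulling $x$ returns $\langle x,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. Unequal known noise levels are absorbed by rescaling. In particular, a $K$-armed bandit with means $\mu_i$ and variances $\sigma_i^2$ has $\mathcal X=\{e_1,\dots,e_K\}$ and $\theta_i=\mu_i/\sigma_i$.

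A *question* consists of $A\ge2$ closed convex *cells* $C_1,\dots,C_A$ that cover $\mathbb R^d$ and have nonempty, disjoint interiors. Each cell is separated from every other by a hyperplane, so it is a polyhedron with at most $A-1$ facets. The correct answer $a_*(\theta)$ is the index of the cell containing $\theta$, and it is almost surely unique. Examples are the best arm, the top $m$ arms, the ranking of all arms, and the optimal vertex of a polytope with objective $\theta$. The cells need not come from a linear objective.

A policy makes $n$ adaptive pulls and recommends an answer $J$. Its *error* is $\mathbb P(J\ne a_*(\theta))$, where the probability includes the draw of $\theta$. We write $\mathrm{OPT}_n$ for the infimum over policies.

Let $\|z\|_{\mathcal X}=\max_{x\in\mathcal X}|\langle x,z\rangle|$. We define the *margin* $r(\theta)$ and our complexity measure by

$$
r(\theta)=\sup\{t:\ \theta+z\in C_{a_*(\theta)}\text{ whenever }\|z\|_{\mathcal X}\le t\},
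\qquad
\psi_n=\mathbb P\big(r(\theta)<1/\sqrt n\big).
$$

The dual norm is $\|v\|_*=\min\{\sum_x|\lambda_x|: v=\sum_x\lambda_xx\}$. Describe each facet of the cell of $\theta$ by an affine *slack* $s(\theta)=b-\langle v,\theta\rangle$ that is nonnegative on the cell. Then $r(\theta)$ is the minimum of $s(\theta)/\|v\|_*$ over the facets. The best design for the single quantity $\langle v,\theta\rangle$ has standard error $\|v\|_*/\sqrt n$ (Elfving, 1952), which justifies the description of $\psi_n$ in Section 1.

The *effective sample size* of the prior, $n_0$, is the least $m$ such that $\sum_{j\le m}x_jx_j^\top\succeq Q$ for some $x_1,\dots,x_m\in\mathcal X$. Note that $n_0\ge d$. For independent arms with prior variance $\sigma_0^2$, it equals $\sum_i\lceil\sigma_i^2/\sigma_0^2\rceil$.

**Notation.** The Euclidean norm is $|\cdot|$, the standard Gaussian measure is $\gamma$, and logarithms are natural. The history after $t$ pulls, including the policy's random draws, is $\mathcal F_t$. We let $p_a(t)=\mathbb P(a_*=a\mid\mathcal F_t)$ and $g_t=1-\sum_ap_a(t)^2$. Recommending the answer of a posterior sample at time $t$ has error $\mathbb Eg_t$. By concavity, $g_t$ is a supermartingale.

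## 3 Posterior-Sampled Designs

A *certificate* for $\theta$ is a vector of weights $w_x\ge0$ such that

$$
\sum_xw_x\langle x,z\rangle^2\le1\quad\Longrightarrow\quad\theta+z\in C_{a_*(\theta)}.
$$

Equivalently, $\sum_xw_xxx^\top\succeq vv^\top/s(\theta)^2$ for each facet of the cell. Let $\rho(\theta)$ be the least total weight of a certificate, and let $w(\theta)$ be the minimizer of least Euclidean norm. Up to a factor of two, $\rho(\theta)$ is the characteristic time of fixed-confidence identification. It lies between $1/r(\theta)^2$ and $d/r(\theta)^2$.

> **Algorithm 1 (PostDesign).**
> 1. Pull $2d$ arms, with repetitions allowed, such that $\det\sum_jx_jx_j^\top$ is positive and cannot be increased by exchanging one arm.
> 2. In each remaining round, draw $\tilde\theta$ from the posterior and pull $x$ with probability $w_x(\tilde\theta)/\rho(\tilde\theta)$.
> 3. Draw $\tilde\theta$ from the final posterior and recommend $a_*(\tilde\theta)$.

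Each round of step 2 solves one semidefinite program with fewer than $A$ matrix constraints. The algorithm keeps all observations and does not need to know $n$.

## 4 Analysis

Our main result is the following bound. Proofs omitted from this section are in Appendix B.

**Theorem 1.** *There is an absolute constant $C$ such that, for every arm set, Gaussian prior, and question, the following holds with $\ell=\log(eA/\psi_n)$. If $n\ge Cn_0\ell^{16}$, then PostDesign has error at most $C\ell^2\psi_n$.*

**Dependence on $n$.** For a fixed problem, $\psi_n$ has order $1/\sqrt n$, so $\ell$ grows like $\log(An)$. Up to logarithms, the hypothesis asks that the budget be large enough to collect as much information as the prior holds. We have not optimized the exponents.

**Dependence on the dimension.** In linear BAI with $K$ arms, $A\le K$ and $\|x-x'\|_*\le2$ for any two arms. Therefore

$$
\psi_n\le\mathbb P\big(\text{the top two means differ by less than }2/\sqrt n\big).
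$$

There is no factor of $\sqrt d$ and no sum over pairs of arms.

**Dependence on the prior.** After the burn-in, the bound depends on the prior only through the law of the margin. For two independent arms with priors $\mathcal N(\nu_i,\sigma_0^2)$, as $n\to\infty$,

$$
\psi_n\sim\frac{\sigma_1+\sigma_2}{\sigma_0\sqrt{\pi n}}\exp\Big(-\frac{(\nu_1-\nu_2)^2}{4\sigma_0^2}\Big).
$$

This recovers the dependence found by Atsidakou et al. (2022).

### 4.1 Arbitrarily Many Answers

When $A$ is exponential, as in ranking, the factor $\ell$ is polynomial in the dimension. In $K$-armed bandits we can avoid it. Let $K\ge2$ and set

$$
\beta=\sum_i\sqrt{Q_{ii}},\qquad q_i=\sum_{j\ne i}|Q_{ij}|,\qquad L_K=\log(4K),\qquad W=L_K\sqrt n .
$$

For independent priors with variances $\sigma_{0,i}^2$, we have $\beta=\sum_i\sigma_i/\sigma_{0,i}$ and $q_i=0$. Define the gap of arm $i$ as $\Delta_i(\theta)=\sup\{t:\theta\pm te_i\in C_{a_*(\theta)}\}$, and let

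$$
y_i(\theta)=\min\Big\{1,\frac1{W\Delta_i(\theta)}\Big\},\qquad
\pi_i(\theta)=\frac{y_i(\theta)}{\max\{1,\sum_jy_j(\theta)\}},\qquad
M_i(t)=\mathbb E[\pi_i(\theta)\mid\mathcal F_t].
$$

Let $N_i(t)$ count the pulls of arm $i$ up to time $t$.

> **Algorithm 2 (PostGap).**
> 1. For $t=0,\dots,n-1$, compute positive estimates $\hat M_i\in[M_i(t),M_i(t)+1/K]$ and pull an arm that minimizes $(N_i(t)-q_i)/\hat M_i$.
> 2. Recommend the answer of a sample from the final posterior.

**Theorem 2.** *In a $K$-armed bandit, for every Gaussian prior and every question, if $n\ge2K+32\beta^2\log(2/\psi_n)$, then PostGap has error at most $125\log(4K)\,\psi_n$.*

PostGap only needs a solver for the noiseless problem. Bisection finds $y_i(\theta)$ to accuracy $O(K^{-2})$ with $O(\log K)$ evaluations of $a_*$. By Hoeffding's inequality, $O(K^2\log(nK/\delta))$ posterior samples per round then give valid estimates in all rounds with probability $1-\delta$. This adds at most $\delta$ to the error.

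Adaptivity is needed. Suppose that we must find the signs of $K$ independent standard normal means, so that $\psi_n\le K/\sqrt n$. Under a fixed allocation, the optimal sign estimates fail independently with probabilities $\arctan(N_i^{-1/2})/\pi$. Half of the arms have $N_i\le2n/K$, so the error is $\Omega(\min\{1,K^{3/2}/\sqrt n\})$.

### 4.2 Proof of Theorem 1

The proof has two parts. We first bound the error by a tail probability of $\rho(\theta)$, and then compare $\rho(\theta)$ with $1/r(\theta)^2$.

The first part uses an inequality that is also the basis of Theorem 2. It says that when the answer is uncertain, the certificate of one sample detects the centroid of the cell of an independent sample.

**Lemma 3.** *Let $\theta$ have a positive density and mean $m$. Let $p_a=\mathbb P(\theta\in C_a)$ and $c_a=\mathbb E[\theta\mid\theta\in C_a]$. Suppose that each $\theta$ in a set $G$ is measurably assigned a seminorm $\|\cdot\|_\theta$ such that $\|z\|_\theta\le1$ implies $\theta+z\in C_{a_*(\theta)}$. Then, for $k\in\{1,2\}$,*

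$$
1-\sum_ap_a^2\le4\,\mathbb P(G^c)+2\sum_ap_a\min\Big\{1,\ 4^k\,\mathbb E\big[\mathbf 1_G\|c_a-m\|_\theta^k\big]\Big\}.
$$

With $k=2$, the last sum is controlled by the information about the answer that one round of PostDesign gains. This gives a bound that does not involve $n_0$.

**Proposition 4.** *Let $n\ge4d$, $\delta\in(0,1]$, and $\ell=\log(eA/\delta)$. The error of PostDesign is at most*

$$
\max\Big\{\delta,\ 8\,\mathbb P\Big(\rho(\theta)>\frac n{512\,\ell^2}\Big)\Big\}.
$$

For the second part, we show that a polyhedron with few facets keeps half of its Gaussian mass when it is slightly contracted toward its centroid.

**Lemma 5.** *Let $\alpha=\log(4A)$ and $L\ge\alpha$. Let $P$ be a polyhedron of any dimension with at most $A$ facets and $\gamma(P)\ge e^{-L}$. Let $c$ and $\Sigma$ be the mean and covariance of $\gamma$ conditioned on $P$, and let $P_\varepsilon=c+(1-\varepsilon)(P-c)$. Then:*

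*(a) At most $4L$ eigenvalues of $\Sigma$ are below $1/4$.*

*(b) If $s(\theta)=b-\langle v,\theta\rangle$ is nonnegative on $P$, then $s(c)\ge\sqrt{v^\top\Sigma v}$.*

*(c) $\gamma(P_\eta)\ge\gamma(P)/2$ for $\eta=(25000\,\alpha^2L^2)^{-1}$.*

Around a point of $P_\eta$, the polyhedron is narrow in only $O(L)$ directions. If $\theta$ falls outside $P_\eta$, we reveal the facet responsible and apply the lemma again in one dimension fewer. Repeating this gives our main geometric result.

**Theorem 6.** *There is an absolute constant $C_1$ such that, for $\delta\in(0,1]$ and $\ell=\log(eA/\delta)$, with prior probability at least $1-\delta$,*

$$
\rho(\theta)\le C_1\Big(\frac{\ell^2}{r(\theta)^2}+\ell^{14}n_0\Big).
$$

Finally, the distribution function of the margin grows at most linearly.

**Lemma 7.** *If $k$ is a positive integer and $n\ge32k^2n_0\log(A^2/\psi_n)$, then $\mathbb P(r(\theta)<k/\sqrt n)\le\frac43k\psi_n$.*

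Now take $\delta=\psi_n$, $N=n/(512\ell^2)$, and $k=\lceil32\sqrt{C_1}\,\ell^2\rceil$. For large enough $C$, the hypothesis of Theorem 1 gives $n\ge4d$, $C_1\ell^{14}n_0\le N/2$, and the hypothesis of Lemma 7. On the event of Theorem 6, $\rho(\theta)>N$ forces $r(\theta)^2<2C_1\ell^2/N\le k^2/n$. Hence

$$
\mathbb P(\rho(\theta)>N)\le\psi_n+\tfrac43k\psi_n=O(\ell^2\psi_n),
$$

and Proposition 4 completes the proof. ∎

## 5 Lower Bounds

The two-armed argument of Atsidakou et al. (2022) pairs an instance with the one in which the means are swapped. A general question has no such symmetry. We instead push each instance of small margin across its nearest facet, by a map that is injective on each cell and preserves volume. The proofs of this section are in Appendix C.

**Theorem 8.** *If $n\ge32n_0\log(A^2/\psi_n)$, then $\mathrm{OPT}_n\ge\psi_n/6$. In a $K$-armed bandit, the same bound also holds if $n\ge32\beta^2\log(2/\psi_n)$.*

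These conditions follow from those of Theorems 1 and 2, respectively, when $C\ge64$. We obtain the following characterization.

**Corollary 9.** *Under the hypothesis of Theorem 1,*

$$
\psi_n/6\le\mathrm{OPT}_n\le C\log^2(eA/\psi_n)\,\psi_n .
$$

*Under the hypothesis of Theorem 2,*

$$
\psi_n/6\le\mathrm{OPT}_n\le125\log(4K)\,\psi_n .
$$

Without a burn-in of order $n_0$, or without convexity, the ratio $\mathrm{OPT}_n/\psi_n$ can be polynomial in $K$.

**Proposition 10.** *Consider $K$ arms with unit noise and independent standard normal means, so that $n_0=K$.*

*(a) For BAI and $n=\lfloor K/2\rfloor-1\ge1$, we have $\mathrm{OPT}_n\ge1/2$ and $\psi_n=O(\sqrt{\log K/K})$.*

*(b) Let $K=b2^b$ with $b\ge2$. For each $n\ge2^b$, there is a partition into two nonconvex regions with $\mathrm{OPT}_n\ge1/36$ and $\psi_n=O(K^{-1/2}\log^{5/2}K)$.*

## 6 Conclusion

We showed that once the budget outweighs the prior, the optimal Bayesian error in a linear bandit is the probability of a single unresolvable comparison, up to logarithmic factors. This holds for every Gaussian prior and every question with finitely many convex answer regions, and a simple posterior sampling rule attains it.

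Several questions remain. We do not know whether the factor $\log K$ in Theorem 2 is necessary, or whether general arm sets force a dependence on the number of answers. Our results do not characterize the error below the burn-in. They also rely on Gaussian priors and noise, and an extension to exponential families would be of interest.

## Appendix A: Auxiliary Results

We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave. In particular, $\log\gamma((1-t)P+tP')$ is concave in $t$ for convex sets $P,P'$ (Prékopa, 1973).

**(F2)** A nonnegative random variable with a log-concave density has standard deviation at most its mean (Barlow et al., 1963).

**(F3)** Any law $\mu$ has a coupling $(Y,Z)$ with $\gamma$ such that $\mathbb E|Y-Z|^2\le2\,\mathrm{KL}(\mu\|\gamma)$ (Talagrand, 1996).

**(F4)** If a finite set $\mathcal Y$ lies in a subspace of dimension $k$, then some distribution $\lambda$ on $\mathcal Y$ satisfies $yy^\top\preceq k\sum_{y'}\lambda_{y'}y'y'^\top$ for all $y\in\mathcal Y$ (Kiefer and Wolfowitz, 1960).

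**(F5)** If $\mu$ has mean $c$ and covariance eigenvalues $\lambda_i$, then $\mathrm{KL}(\mu\|\gamma)\ge\frac12|c|^2+\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, since Gaussians maximize entropy. By data processing, $\mu(E)\log(1/\gamma(E))\le\mathrm{KL}(\mu\|\gamma)+\log2$ for every event $E$.

The next lemma gives the map used in Lemma 7 and Theorem 8. Let $n_1(p)=n_0\log(A^2/p)$. In a $K$-armed bandit, we may instead take $n_1(p)=\beta^2\log(2/p)$.

**Lemma 11.** *For each $t\ge0$, there is a map $T_t$ with $\|T_t\theta-\theta\|_{\mathcal X}=t$ and the following properties.*

*(a) On the interior of each cell, $T_t$ is injective and preserves Lebesgue measure.*

*(b) If $r(\theta)<t$, then $T_t\theta$ is outside the cell of $\theta$. Otherwise it is in that cell and has margin $r(\theta)-t$.*

*(c) If $\mathbb P(E)\ge p>0$ and $32t^2n_1(p)\le1$, then $\int_E\min\{h(\theta),h(T_t\theta)\}\,d\theta\ge\frac34\mathbb P(E)$.*

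*Proof.* Fix a cell and scale its slacks $s_k=b_k-\langle v_k,\cdot\rangle$ so that $\|v_k\|_*=1$. Choose $u_k$ with $\|u_k\|_{\mathcal X}=\langle v_k,u_k\rangle=1$. For $\theta$ in the cell, let $k$ be the first index that minimizes $s_k(\theta)$. Set $u(\theta)=u_k$ and $T_t\theta=\theta+tu_k$.

This move lowers $s_k$ by $t$ and every other slack by at most $t$. Thus $k$ is still the first minimizer at $T_t\theta$, which proves (b). It also shows that the translated pieces of the cell are disjoint, which proves (a).

For (c), write $u=u(\theta)$ and $S=\max\{0,\langle u,Q(\theta-\nu)\rangle\}$. Then

$$
\min\{1,h(T_t\theta)/h(\theta)\}\ge\exp\big(-tS-t^2u^\top Qu/2\big).
$$

By the definition of $n_0$, we have $u^\top Qu\le n_0$. So $S$ is bounded by the maximum of at most $A^2$ centered Gaussians with variances at most $n_0$. For every $\lambda>0$, Jensen's inequality gives $\exp(\lambda\mathbb E[S\mid E])\le A^2e^{\lambda^2n_0/2}/p$. Optimizing $\lambda$ yields $\mathbb E[S\mid E]\le\sqrt{2n_1(p)}$.

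In a $K$-armed bandit, $u^\top Qu\le\beta^2$ and $S\le\sum_i\sqrt{Q_{ii}}\,|Z_i|$, where each $Z_i=(Q(\theta-\nu))_i/\sqrt{Q_{ii}}$ is standard normal. The same argument gives $\mathbb E[|Z_i|\mid E]\le\sqrt{2\log(2/p)}$. So the bound on $\mathbb E[S\mid E]$ also holds for the second choice of $n_1$.

In both cases, $u^\top Qu\le n_1(p)/\log2$. By Jensen's inequality, the integral in (c) is at least $\mathbb P(E)\exp(-\frac14-\frac1{64\log2})\ge\frac34\mathbb P(E)$. ∎

## Appendix B: Proofs of Section 4

### Proof of Lemma 3

Call an answer $a$ *typical* if $\mathbb P(G\mid C_a)\ge1/2$. The other answers have total probability at most $2\mathbb P(G^c)$. Define $\|z\|_a=\mathbb E[\mathbf 1_G\|z\|_\theta\mid C_a]$.

Let $a\ne a'$ be typical. Choose a nonconstant $s=b-\langle v,\cdot\rangle$ that is nonnegative on $C_a$ and nonpositive on $C_{a'}$. For $\theta\in G\cap C_a$, the hypothesis gives $|\langle v,z\rangle|\le s(\theta)\|z\|_\theta$ for all $z$. By Cauchy–Schwarz,

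$$
\tfrac12|\langle v,z\rangle|^{1/2}\le\mathbb E\big[(s(\theta)\mathbf 1_G\|z\|_\theta)^{1/2}\mid C_a\big]\le\big(s(c_a)\|z\|_a\big)^{1/2}.
$$

Thus $|\langle v,z\rangle|\le4|s(c_a)|\,\|z\|_a$, and the same holds for $a'$. We apply the bound for each cell to the centroid of the other:

$$
|s(c_a)|+|s(c_{a'})|=\langle v,c_{a'}-m\rangle-\langle v,c_a-m\rangle
\le4|s(c_a)|\,\|c_{a'}-m\|_a+4|s(c_{a'})|\,\|c_a-m\|_{a'}.
$$

The left side is positive. Hence one of $\|c_{a'}-m\|_a$ and $\|c_a-m\|_{a'}$ is at least $1/4$.

Now draw $a$ and $a'$ independently from $p$. Then

$$
1-\sum_ap_a^2=\mathbb P(a\ne a')\le4\,\mathbb P(G^c)+2\,\mathbb P\big(\|c_a-m\|_{a'}\ge1/4\big).
$$

Given $a$, the last probability is at most $\min\{1,4^k\mathbb E[\mathbf 1_G\|c_a-m\|_\theta^k]\}$, by the inequalities of Markov and Jensen. ∎

### Proof of Proposition 4

Let $D=\sum_{j\le2d}x_jx_j^\top$ come from step 1, and let $\tau(x)=x^\top D^{-1}x$. Exchanging $x_j$ for $x$ multiplies $\det D$ by $(1+\tau(x))(1-\tau(x_j))+(x^\top D^{-1}x_j)^2$, which is at most $1$. Summing over $j$ and using $\sum_j\tau(x_j)=d$ gives $\tau(x)\le1$. So for $t\ge2d$, the predictive law of every arm is Gaussian with variance at most $2$.

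Let $H_t$ be the expected entropy of $p(t)$. Let $m$ and $c_a$ be the posterior mean and centroids at time $t\ge2d$. Given $\mathcal F_t$, the next arm is independent of $\theta$ and equals $x$ with probability $\omega_x=\mathbb E[w_x(\theta)/\rho(\theta)\mid\mathcal F_t]$. Conditioning on $a_*=a$ shifts the mean of its observation by $\langle x,c_a-m\rangle$. By (F5), the divergence of this conditional law from the predictive law is at least $\langle x,c_a-m\rangle^2/4$. Therefore

$$
H_t-H_{t+1}\ge\frac14\,\mathbb E\sum_x\omega_x\sum_ap_a(t)\langle x,c_a-m\rangle^2 .
$$

Let $N=n/(512\ell^2)$, $G=\{\rho\le N\}$, and $\|z\|_\theta^2=\sum_xw_x(\theta)\langle x,z\rangle^2$. Then $\mathbb E[\mathbf 1_G\|z\|_\theta^2\mid\mathcal F_t]\le N\sum_x\omega_x\langle x,z\rangle^2$. Applying Lemma 3 to the posterior with $k=2$ gives

$$
\mathbb Eg_t\le4\,\mathbb P(G^c)+128N(H_t-H_{t+1}).\tag{1}
$$

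Suppose that $\mathbb Eg_n>\max\{\delta,8\mathbb P(G^c)\}$. Then the same holds for all $t\le n$, and (1) gives $\mathbb Eg_t\le256N(H_t-H_{t+1})$. Fano's inequality, applied to the answer of a posterior sample, gives

$$
H_t\le\mathbb Eg_t\log(eA/\mathbb Eg_t)\le\ell\,\mathbb Eg_t .
$$

Hence $H_{t+1}\le e^{-1/(256N\ell)}H_t$ for $2d\le t<n$. Since $n-2d\ge n/2$, we obtain $H_n\le e^{-\ell}\log A<\delta$. But $\mathbb Eg_n\le H_n$, because $1-p\le\log(1/p)$. This is a contradiction. ∎

### Proof of Lemma 5

The conditioned law has divergence at most $L$ from $\gamma$. In (F5), each eigenvalue below $1/4$ contributes more than $1/4$, which proves (a). The same inequality shows that $|c|^2\le2L$ and that every eigenvalue is at least $e^{-2L-1}$. Part (b) follows from (F1) and (F2). Together, these facts show that $P$ contains the ball of radius $e^{-L-1}$ around $c$.

We prove (c) in three steps. Note that $L\ge\alpha\ge2$. Let $Z\sim\gamma$. For $\varepsilon\le1/2$, let $\Pi$ be the projection onto $P_\varepsilon$, and put $Y=Z-\Pi Z$ and $\varphi(\varepsilon)=\mathbb E|Y|^2$. By (F3), $\varphi(0)\le2L$.

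**Step 1: few constraints are active.** Let $V$ be the span of the normals of the facets of $P_\varepsilon$ that contain $\Pi Z$, and let $k=\dim V$. Then $Y\in V$. The map $Z\mapsto Y$ is Lipschitz and piecewise affine, and its derivative is almost everywhere the orthogonal projection onto $V$. Write $Z_V$ for the projection of $Z$ onto $V$. As in Meyer and Woodroofe (2000), Gaussian integration by parts gives

$$
\mathbb Ek=\mathbb E\langle Y,Z\rangle\le\big(\varphi(\varepsilon)\,\mathbb E|Z_V|^2\big)^{1/2}.
$$

There are at most $A^j$ possible subspaces $V$ of dimension $j$. Each fixed one has $\mathbb Ee^{|Z_V|^2/4}=2^{j/2}$. Hence, for the random subspace,

$$
\mathbb E\exp\big(|Z_V|^2/4-\alpha k\big)\le\sum_{j\ge0}(\sqrt2/4)^j\le2 .
$$

Jensen's inequality gives $\mathbb E|Z_V|^2\le4\alpha\,\mathbb Ek+3$. Solving the resulting quadratic inequality, we get

$$
\mathbb Ek\le4\alpha\varphi+\sqrt{3\varphi}\le5\alpha\varphi+1.\tag{2}
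$$

**Step 2: the contracted polyhedron stays close to $Z$.** Write $\Pi Z=c+(1-\varepsilon)U$ with $U\in P-c$. Note that $|U|\le2|Z-c|$. For $\varepsilon<\varepsilon'\le1/2$, the point $c+(1-\varepsilon')U$ lies in $P_{\varepsilon'}$, so

$$
\varphi(\varepsilon')\le\varphi(\varepsilon)+2(\varepsilon'-\varepsilon)\,\mathbb E\langle Y,U\rangle+4(\varepsilon'-\varepsilon)^2\,\mathbb E|Z-c|^2 .
$$

Moreover,

$$
(1-\varepsilon)\langle Y,U\rangle=\langle Y,Z\rangle-|Y|^2-\langle Y,c\rangle\le\langle Y,Z\rangle+|c|^2/4 .
$$

By (2), $2\mathbb E\langle Y,U\rangle\le20\alpha(\varphi(\varepsilon)+L)$. Letting the step $\varepsilon'-\varepsilon$ tend to zero, Grönwall's inequality gives $\varphi(\varepsilon)+L\le3Le^{20\alpha\varepsilon}$. From now on, fix $\varepsilon=1/(20\alpha)$. Then $\varphi\le8L$ and, by (2), $\mathbb Ek\le41\alpha L$.

**Step 3: from distance to measure.** Let $\tau=\varepsilon e^{-L-1}/(8\sqrt L)$, so that $\log(1/\tau)\le5L$. Let $\mu$ be the law of $\Pi Z+\tau Y=Z-(1-\tau)Y$. This map rescales each normal cone, so it is a piecewise affine bijection with Jacobian determinant $\tau^k$. Since $\mathbb E\langle Y,Z\rangle\ge0$,

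$$
\mathrm{KL}(\mu\|\gamma)=\mathbb E\Big[k\log\frac1\tau+\frac{|Z-(1-\tau)Y|^2-|Z|^2}2\Big]\le205\alpha L^2+4L .
$$

By Markov's inequality, $|Y|\le4\sqrt L$ with probability at least $1/2$. In that case, the ball around $c$ shows that $\tau Y\in\frac\varepsilon2(P-c)$, and so $\Pi Z+\tau Y\in P_{\varepsilon/2}$. Thus $\mu(P_{\varepsilon/2})\ge1/2$, and (F5) gives $\log\gamma(P_{\varepsilon/2})\ge-413\alpha L^2$.

By (F1), $\log\gamma(P_t)$ is concave in $t$. Since $\eta\le\varepsilon/2$ and $\log\gamma(P)\le0$,

$$
\log\gamma(P_\eta)\ge\log\gamma(P)-\frac{2\eta}\varepsilon\cdot413\alpha L^2\ge\log\gamma(P)-\log2 .\qquad∎
$$

### Proof of Theorem 6

An affine change of parameter, with the dual change of arms, preserves $\rho$, $r$, and $n_0$. So we may assume that $\theta\sim\gamma$. Then $|z|^2\le n_0\|z\|_{\mathcal X}^2$ and, by duality, $\|v\|_*\le\sqrt{n_0}\,|v|$. Let $R=\lceil\log_2(2/\delta)\rceil$, $\alpha=\log(4A)$, and $L=R\alpha$, and take $\eta$ from Lemma 5. Then $L=O(\ell^2)$ and $1/\eta=O(\ell^6)$.

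**Step 1: revealing $\theta$ in stages.** At stage $j$, we know an affine subspace $F^j$ of codimension $j$ and a polyhedron $P^j\subseteq F^j\cap C_{a_*}$ with at most $A$ facets. The conditional law of $\theta$ is the standard Gaussian of $F^j$ conditioned on $P^j$. Let $\gamma_j$ be the measure of $P^j$ under the standard Gaussian of $F^j$. At stage $0$, we reveal $a_*$ and take $F^0=\mathbb R^d$ and $P^0=C_{a_*}$.

Write $P^j=\{f_k\le1\text{ for all }k\}$, with one affine function $f_k$ on $F^j$ for each facet, vanishing at the conditional mean. If $\theta\in P^j_\eta=\{f_k\le1-\eta\text{ for all }k\}$, we stop. This always happens if $P^j$ has no facets. Otherwise, we reveal the almost surely unique $k$ that maximizes $f_k(\theta)$, together with the value $t=f_k(\theta)$. We set

$$
F^{j+1}=F^j\cap\{f_k=t\},\qquad P^{j+1}=F^{j+1}\cap\{f_l\le t\text{ for all }l\}.
$$

Since $f_k$ is affine, the conditional law at stage $j+1$ has the required form.

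Let $\phi_k$ be the density of $f_k$ under the standard Gaussian of $F^j$. The revealed pair $(k,t)$ has conditional density $\phi_k(t)\gamma_{j+1}/\gamma_j$ for $t\in(1-\eta,1]$. Consequently,

$$
\mathbb E\big[\mathbf 1\{\text{no stop at stage }j\}/\gamma_{j+1}\ \big|\ \text{stage }j\big]\le A/\gamma_j .
$$

Also $\mathbb E[1/\gamma_0]=A$. By induction and Markov's inequality, stage $j$ is reached with $\gamma_j<e^{-L}$ with probability at most $A^{j+1}e^{-L}$. The sum over $j<R$ is at most $2\cdot4^{-R}\le\delta/2$.

Whenever $\gamma_j\ge e^{-L}$, Lemma 5(c) shows that we stop with conditional probability at least $1/2$. Since $2^{-R}\le\delta/2$, with probability at least $1-\delta$ we stop at a stage $j<R$ with $\gamma_j\ge e^{-L}$. We work on this event.

**Step 2: a subspace of small dimension.** Let $c$ and $\Sigma$ be the mean and covariance of the Gaussian conditioned on $P^j$, viewed in $\mathbb R^d$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $1/4$. By Lemma 5(a), $\dim V\le j+4L\le5L$.

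We have $\theta=(1-\eta)\theta'+\eta c$ for some $\theta'\in P^j$. Every slack $s=b-\langle v,\cdot\rangle$ of $C_{a_*}$ is nonnegative on $P^j$. So Lemma 5(b) gives

$$
s(\theta)\ge\eta\,s(c)\ge\eta\sqrt{v^\top\Sigma v}\ge\tfrac\eta2\operatorname{dist}(v,V).
$$

Thus $v/s(\theta)=y+z$ with $y\in V$ and $|z|\le2/\eta$. Since $\|v/s(\theta)\|_*\le1/r(\theta)$, we get

$$
\|y\|_*\le B:=\frac1{r(\theta)}+\frac{2\sqrt{n_0}}\eta .
$$

**Step 3: the certificate.** Write $y=\sum_x\lambda_xx$ with $\sum_x|\lambda_x|=\|y\|_*$. By Cauchy–Schwarz, $yy^\top\preceq\|y\|_*\sum_x|\lambda_x|xx^\top$, and this design has total weight at most $B^2$. By (F4), one design of weight at most $5LB^2$ dominates $yy^\top$ for all facets at once. A design of weight $4n_0/\eta^2$ dominates $(4/\eta^2)I$, and hence every $zz^\top$.

Since $(y+z)(y+z)^\top\preceq2yy^\top+2zz^\top$, twice the sum of these two designs is a certificate. Therefore

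$$
\rho(\theta)\le10LB^2+\frac{8n_0}{\eta^2}\le\frac{20L}{r(\theta)^2}+\frac{(80L+8)\,n_0}{\eta^2}.\qquad∎
$$

### Proof of Lemma 7

For $0\le j<k$, let $E_j=\{j\le\sqrt n\,r(\theta)<j+1\}$. By Lemma 11, $T_{j/\sqrt n}$ maps $E_j$ injectively into $E_0$, cell by cell, and preserves volume. If $\mathbb P(E_j)\ge\psi_n$, then Lemma 11(c) gives $\psi_n=\mathbb P(E_0)\ge\frac34\mathbb P(E_j)$. So $\mathbb P(E_j)\le\frac43\psi_n$ in every case, and we sum over $j$. ∎

### Proof of Theorem 2

**Step 1: boundary measure.** Let $h_t$ be the posterior density, let $\mathbf n$ be the outer unit normal of $C_a$, and define

$$
\kappa_{a,i}(t)=\int_{\partial C_a}|\mathbf n_i|\,h_t\,dS,\qquad\kappa_a(t)=\sum_i\kappa_{a,i}(t).
$$

For product measures, these are the geometric influences of Keller et al. (2012). We omit the argument when $t=0$. By Bayes' rule, $h_t(z)$ is a martingale for every fixed $z$, so $\kappa_a(t)$ is a martingale.

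By (F1), $f(u)=\mathbb P(\theta\in C_a,\ r(\theta)\ge u)$ is log-concave. Each facet moves inward at speed $\|\mathbf n\|_1$ as $u$ grows, so $f(0)=p_a$ and $f'(0+)=-\kappa_a$. Hence $f(u)\le p_ae^{-u\kappa_a/p_a}$. Using $1-e^{-x}\ge(1-e^{-1})\min\{1,x\}$ and summing over $a$, we obtain

$$
\Psi:=\sum_a\min\{p_a,\kappa_a/\sqrt n\}\le1.6\,\psi_n.\tag{3}
$$

Let $m$, $c_a$, and $\Lambda=Q+\operatorname{diag}(N_i(t))$ be the posterior mean, centroids, and precision at time $t$. Since $\nabla h_t=-\Lambda(\theta-m)h_t$, the divergence theorem on $C_a$ gives $p_a(t)\|\Lambda(c_a-m)\|_1\le\kappa_a(t)$. By the triangle inequality and the symmetry of $Q$,

$$
p_a(t)\sum_i(N_i(t)-q_i)\,|c_{a,i}-m_i|\le\kappa_a(t).\tag{4}
$$

**Step 2: the error once the target allocation is met.** Define

$$
b_i=\frac14\Big(\frac1K+\frac{\sqrt{Q_{ii}}}\beta\Big),\qquad\xi_i=(\pi_i(\theta)-b_i)_+,\qquad\xi=\sum_i\xi_i .
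$$

Then $\sum_ib_i=1/2$ and $\xi\le1$. Let $G=\{\sum_iy_i<1\}$. Outside $G$, we have $\sum_i\pi_i=1$ and so $\xi\ge1/2$. Thus $\mathbb P(G^c)\le2\mathbb E\xi$. On $G$, set $\|z\|_\theta=\sum_i|z_i|/\Delta_i=W\sum_i\pi_i|z_i|$. This seminorm satisfies the hypothesis of Lemma 3, because the cell is closed and convex.

Let $\tau$ be the first $t\le n$ at which $N_i(t)-q_i\ge\frac n7M_i(t)$ for all $i$, and let $\tau=\infty$ if there is none. On $\{\tau\le n\}$, Lemma 3 with $k=1$ and (4) give

$$
g_\tau\le4\,\mathbb P(G^c\mid\mathcal F_\tau)+2\sum_a\min\{p_a(\tau),\ 28L_K\kappa_a(\tau)/\sqrt n\}.
$$

By optional stopping at $\tau\wedge n$ and concavity of the minimum,

$$
\mathbb Eg_n\le\mathbb P(\tau=\infty)+8\,\mathbb E\xi+56L_K\Psi.\tag{5}
$$

**Step 3: the target is met in time.** Before $\tau$, the smallest index is below $n/7$. So the pulled arm satisfies $N_i(t)-q_i<\frac n7(M_i(t)+1/K)$. If $\tau=\infty$, summing over the last pull of each arm gives

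$$
n\le K+\sum_iq_i+\frac n7\Big(1+\sum_i\max_{t\le n}M_i(t)\Big).
$$

Since $\sum_iq_i\le\beta^2$, the hypothesis gives $K+\sum_iq_i\le n/2$. Hence $\sum_i\max_tM_i(t)\ge5/2$.

Let $Y_i=\max_{t\le n}\mathbb E[\xi_i\mid\mathcal F_t]\le1$. As $M_i(t)\le b_i+Y_i$, the event $\tau=\infty$ implies $\sum_i(Y_i-1/K)_+\ge1$. Doob's maximal inequality gives $\mathbb P(Y_i>u)\le\mathbb E\xi_i/u$. Integrating over $u\in[1/K,1]$ yields

$$
\mathbb P(\tau=\infty)\le\mathbb E\xi\cdot\log K.\tag{6}
$$

**Step 4: the excess weight is small.** We vary one coordinate at a time, as in the isolation lemma of Mulmuley et al. (1987). Let $\zeta=W/(4\beta)\ge1$, and let $E$ be the event that $|(Q(\theta-\nu))_i|\le\zeta\sqrt{Q_{ii}}$ for all $i$. By the hypothesis on $n$,

$$
\mathbb P(E^c)\le2Ke^{-\zeta^2/2}\le2K(\psi_n/2)^{L_K^2}\le\psi_n/4 .
$$

For $\theta\in E$ and $|u|\le1/(\zeta\sqrt{Q_{ii}})$, we have $h(\theta)\le e^{3/2}h(\theta+ue_i)$. A line parallel to $e_i$ meets $C_a$ in an interval, and its points with $\Delta_i\le u$ lie within $u$ of an endpoint. Integrating over these lines gives

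$$
\mathbb P(E,\ \theta\in C_a,\ \Delta_i\le u)\le e^{3/2}u\,\kappa_{a,i}\qquad\text{for }0\le u\le1/(\zeta\sqrt{Q_{ii}}).
$$

This range includes $u=1/(Wb_i)$. Since $\pi_i\le1/(W\Delta_i)$ and $b_i\ge1/(4K)$,

$$
\mathbb E[\xi_i\mathbf 1_{E\cap C_a}]\le\int_{b_i}^1\frac{e^{3/2}\kappa_{a,i}}{Wy}\,dy\le\frac{e^{3/2}\kappa_{a,i}}{\sqrt n}.
$$

We also have $\mathbb E[\xi\mathbf 1_{C_a}]\le p_a$. Therefore $\mathbb E\xi\le e^{3/2}\Psi+\psi_n/4\le7.5\,\psi_n$ by (3). Substituting this, (3), and (6) into (5), and using $\log K+8\le4.2L_K$, gives $\mathbb Eg_n\le125L_K\psi_n$. ∎

## Appendix C: Proofs of Section 5

### Proof of Theorem 8

Fix a policy and let $f_a(\theta)=\mathbb P(J=a\mid\theta)$. Let $T=T_{1/\sqrt n}$ and $E=\{r<1/\sqrt n\}$. Every mean reward differs by at most $1/\sqrt n$ between $\theta$ and $T\theta$. By the chain rule, the two laws of the history have divergence at most $1/2$. Pinsker's inequality then gives $1-f_a(\theta)+f_a(T\theta)\ge1/2$.

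We count each error twice, once for the correct answer and once for the recommended one. By Lemma 11,

$$
\begin{aligned}
2\,\mathbb P(J\ne a_*)&=\sum_a\Big(\int_{C_a}(1-f_a)\,h+\int_{C_a^c}f_a\,h\Big)\\
&\ge\sum_a\int_{E\cap C_a}\big[(1-f_a(\theta))h(\theta)+f_a(T\theta)h(T\theta)\big]\,d\theta\\
&\ge\frac12\int_E\min\{h(\theta),h(T\theta)\}\,d\theta\ \ge\ \frac38\psi_n .
\end{aligned}
$$

So the error is at least $3\psi_n/16\ge\psi_n/6$. ∎

### Proof of Proposition 10

(a) List the arms in the order in which they are first pulled or recommended, followed by the rest. The means in this order are still i.i.d., and $J$ is among the first $n+1$. So the probability of success is at most $(n+1)/K\le1/2$.

Let $\varepsilon=2/\sqrt n$. The margin is half the gap between the top two means. Shifting the largest mean by $\varepsilon$ and applying Jensen's inequality gives

$$
1-\psi_n=\mathbb E\exp\big(-\varepsilon\max_i\theta_i-\varepsilon^2/2\big)\ge\exp\big(-\varepsilon\sqrt{2\log K}-\varepsilon^2/2\big).
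$$

(b) We use a periodic version of the tribes function (Ben-Or and Linial, 1985). Split the arms into $2^b$ blocks of size $b$, and let $\varepsilon=b^{-1}(1+2n/2^b)^{-1/2}$. Call arm $i$ *on* if $\lfloor\theta_i/\varepsilon\rfloor$ is even. The answer is "yes" if all arms of some block are on. By symmetry, $\mathbb P(\text{no})=(1-2^{-b})^{2^b}\ge1/4$.

A Riemann sum with mesh $2\varepsilon$ of a unimodal density differs from $1$ by at most $2\varepsilon$ times the maximum of the density. So a Gaussian with standard deviation at least $b\varepsilon$, reduced modulo $2\varepsilon$, has density within a factor $1\pm1/b$ of uniform.

At least half of the blocks receive at most $2n/2^b$ pulls, and their arms have posterior standard deviation at least $b\varepsilon$. Given $\mathcal F_n$, each such block is independently all on with probability at least $2^{-b}(1-1/b)^b\ge2^{-b}/4$. Hence $U=\mathbb P(\text{yes}\mid\mathcal F_n)\ge1-e^{-1/8}>1/9$. Every policy therefore has error at least

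$$
\mathbb E\min\{U,1-U\}\ge\mathbb E[U(1-U)]\ge\mathbb P(\text{no})/9\ge1/36 .
$$

Finally, let $t=1/\sqrt n$, so that $t/\varepsilon\le2b2^{-b/2}$. If $r(\theta)<t$, then some block has all of its means within $t$ of the on set and one of them within $t$ of $\varepsilon\mathbb Z$. The density bound also applies to the prior, so a union bound gives

$$
\psi_n\le2^b\,b\,\Big(1+\frac1b\Big)^b\,\frac{2t}\varepsilon\Big(\frac12+\frac t\varepsilon\Big)^{b-1}=O\big(b^22^{-b/2}\big)=O\big(K^{-1/2}\log^{5/2}K\big).\qquad∎
$$
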